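# On-Policy Imitation Learning from a Supervisor That Converges in Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for imitating an improving supervisor assume that its round-$i$ error on the learner's own states is at most $f_i$ with probability one. A supervisor built from random data more naturally offers a moment bound at each fixed state. We study how far the results of Balakrishna et al. (2019a) extend to such supervisors, keeping their strongly convex squared loss and boundedness assumptions, and taking the supervisor to be independent of the learner's data.

Suppose the root-mean-square error is $f_i=i^{-a}$ with $0<a<1$, and the number $d$ of policy parameters satisfies $C\log N\le d\le N^{2a}$. We prove that the minimax regret over $N$ rounds is $\sqrt d\sum_i f_i$, up to a factor $O(\sqrt{\log N})$. Thus the linear dependence on $f_i$ cannot be improved to the known quadratic one, and independence of dimension is lost. The result extends to higher moments. The upper bound is attained by noisy gradient descent tuned to the convergence rate. Some knowledge of that rate is necessary: for every $d\ge2$, no single learner has sublinear regret against all supervisors that converge in this sense.

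## 1. Introduction

An on-policy imitation learner, such as DAgger (Ross et al., 2011), executes its current policy and asks a supervisor to label the states it reached. Balakrishna et al. (2019a) let the supervisor $\psi_i$ improve with the round $i$ and measure regret with the labels of the final supervisor $\psi_N$. They show that online gradient descent (OGD) has regret $O(\log N+\sum_i f_i)$ if $\psi_i$ is almost surely within $f_i$ of $\psi_N$ on the learner's $i$-th minibatch. The bound has no dimension factor, and one algorithm achieves sublinear regret for every vanishing sequence $(f_i)$.

This hypothesis is hard to check for a random supervisor, because the learner's states depend on earlier labels. Suppose that $\psi_i(s)$ averages $i$ independent bounded action estimates, and that the same underlying samples are reused across states and rounds. At each *fixed* state its root-mean-square error is $O(i^{-1/2})$. This says nothing directly about a state selected using the supervisor's earlier errors. Balakrishna et al. leave stochastic supervisors to future work.

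We ask what can be guaranteed from moment bounds at fixed states alone. The difficulty is that a small error can move the learner to the rare states where the supervisor makes a large one.

Under the strong convexity and boundedness assumptions of Section 3, we prove the following.

1. **A lower bound for all learners.** For $d\ge2$, low regret against fixed supervisors forces high regret against some supervisor that converges in mean. This holds even if the learner sees each entire supervisor policy.
2. **A nearly matching upper bound.** Suppose the supervisor is independent of the learner and has a known $L^p$ error rate $f_i$, with $p\ge2$. Then noisy OGD has regret $O(\log^2N+\sum_i(df_i^2)^{p/(p+2)})$. This is optimal up to a logarithmic factor for $f_i=i^{-a}$, when $a<(p+2)/(2p)$ and $600p\log N\le d\le N^{2a}$.
3. **No guarantee without a rate.** For $d\ge2$, every horizon-free learner has linear regret at infinitely many horizons against some supervisor that converges at every state and in every moment.

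For example, take $f_i=i^{-1/2}$, the rate used in the Cartpole study of Balakrishna et al. Their bound is $O(\sqrt N)$. Under their hypothesis, a known argument improves it to $O(\log N)$. Under the mean-square hypothesis, the minimax regret lies between orders $\sqrt{dN/\log N}$ and $\sqrt{dN}$ for $1200\log N\le d\le N$. It is at least $N^{1/4}/256$ for every $d\ge2$.

## 2. Related Work

### 2.1. Learning from Converging Supervisors

Balakrishna et al. (2019b) extend their analysis to other no-regret learners and to dynamic regret. Their sublinear guarantees assume deterministic supervisors that converge uniformly over states. Van der Hoeven et al. (2022) show, for expert advice and linear regression, that spare curvature reduces the cost of corrupted feedback to the sum of *squared* corruptions. We use their argument in Section 7.2. Both analyses charge for errors at the points the learner actually selects. Our problem is to control those errors.

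### 2.2. Learning from Stochastic Supervisors

Sekhari et al. (2023), Sriraman et al. (2026) and Lee et al. (2026) analyze imitation of noisy experts. The last of these finds the optimal sample complexity under a known corruption distribution. In these models the label noise is drawn afresh at each query, so the choice of state cannot be correlated with it. We allow errors to be correlated across states and rounds. Yu et al. (2026) report a related empirical effect in language model distillation, where students move into contexts in which the teacher's feedback degrades.

### 2.3. Adaptive Data Analysis

The gap between fixed and adaptively chosen queries is the subject of adaptive data analysis, and adding noise is its standard remedy (Dwork et al., 2015). Our algorithm is a form of noisy gradient descent (Bassily et al., 2014). Comparing the laws of two noisy runs is also an established method (Mou et al., 2018; Jin et al., 2025). We carry out the comparison using only $p$ moments of the error.

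Lower bounds in this literature address different questions. Hardt and Ullman (2014) construct a malicious analyst, whereas our learner tries to avoid overfitting. Feldman (2016) shows that some empirical risk minimizers overfit, and our packing construction is in the spirit of his. Amir et al. (2021) bound the number of queries that any full-batch method needs, in dimension exponential in the sample size. Theorem 1 below allows unlimited queries and is nearly tight from logarithmic dimension onward. Its proof is a two-point argument in the style of Le Cam.

## 3. Framework and Analysis

### 3.1. Definitions

1. **Learner.** In round $i$ the learner selects $\theta_i$ from a compact convex set $\mathcal K\subset\mathbb R^d$, possibly at random. It runs the policy $\pi_{\theta_i}:\mathcal S\to\mathcal A$ and obtains a finite minibatch $X_i$ of states, whose law given the past depends only on $\theta_i$. It then observes $\psi_i$ on $X_i$.

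2. **Loss.** Let $\|\phi\|_X^2$ be the average of $\|\phi(s)\|^2$ over $s\in X$. The loss is $l_i(\theta,\psi)=\|\pi_\theta-\psi\|_{X_i}^2$.

3. **Regret.** As in Balakrishna et al. (2019a),
$$\mathrm{Regret}_N=\sum_{i=1}^N l_i(\theta_i,\psi_N)-\min_{\theta\in\mathcal K}\sum_{i=1}^N l_i(\theta,\psi_N).$$

4. **Supervisor.** A supervisor is a jointly measurable random sequence of maps $\psi_i:\mathcal S\to\mathcal A$, independent of the learner's randomness and the rollout noise. It is *fixed* if all the $\psi_i$ equal one deterministic map. Let $2\le p<\infty$, and let $f=(f_i)$ be positive and nonincreasing. The supervisor is *$(p,f)$-convergent* if there is a deterministic $\psi_\star:\mathcal S\to\mathcal A$ such that
$$\mathbb E\|\psi_i(s)-\psi_\star(s)\|^p\le f_i^p\qquad\text{for all }s\text{ and }i.\tag{1}$$

### 3.2. Assumptions

We keep the remaining assumptions of Balakrishna et al. (2019a).

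1. **Strong convexity.** Each $l_i(\cdot,\psi)$ is $\alpha$-strongly convex on $\mathcal K$.
2. **Bounded actions.** The set $\mathcal A$ has diameter at most $\delta$.
3. **Bounded Jacobian.** The policy is differentiable in $\theta$, with $\|\nabla_\theta\pi_\theta(s)\|\le G$.

Theorems 1 and 3 use one environment, $\mathcal I_d$, defined for $d\ge2$ by
$$\mathcal S=\mathcal A=\mathcal K=\{(y,v)\in\mathbb R^{d-1}\times\mathbb R:\ \|y\|\le2,\ |v|\le1\}.$$
The policies are constant, $\pi_\theta\equiv\theta$, and the next state equals the action. The minibatch consists of the states produced by the learner's actions. Thus $l_i(\theta,\psi)=\|\theta-\psi(\theta_i)\|^2$, and the assumptions hold with $\alpha=2$, $G=1$ and $\delta^2=20$ in every dimension.

### 3.3. Regret Analysis

The main lower bound is a trade-off between the two kinds of supervisor.

**Theorem 1.** *Let $d\ge2$ and $0<\varepsilon\le1/64$. Let $\Delta$ be either of*
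$$\Delta_1=3(4\varepsilon)^{\frac{d-1}{2(d-1+p)}},\qquad \Delta_2=16\sqrt{\frac{p\,\varepsilon\log(d/\varepsilon)}{d-2}},$$
*where the second choice requires $d-2\ge64p\log(d/\varepsilon)$. Suppose a learner on $\mathcal I_d$ has $\mathbb E\,\mathrm{Regret}_N\le\varepsilon N/4$ against every fixed supervisor. Then, against some $(p,f)$-convergent supervisor,*
$$\mathbb E\,\mathrm{Regret}_N\ge\frac N{16}\min\{1,(f_N/\Delta)^p\}.$$
*This holds even if the learner knows $N$, $p$ and $f$, and observes the whole function $\psi_i$ after round $i$.*

The proof is in Section 7.1. The algorithm of Section 4 has a trade-off of the same form.

**Theorem 2.** *Let $\nu_i=dG^2f_i^2/(\alpha\delta^2)$. Under Assumptions 1–3, Algorithm 1 with noise levels $\varepsilon_n\in(0,1]$ satisfies, against every $(p,f)$-convergent supervisor,*
$$\mathbb E\,\mathrm{Regret}_N\le C_p\delta^2\Big[\frac{G^2}{\alpha}(1+\log N)^2+\sum_{n=2^k\le N}n\big(\varepsilon_n+\min\{1,(\nu_n/\varepsilon_n)^{p/2}\}\big)\Big].$$
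*In particular, the choice $\varepsilon_n=\min\{1,\nu_n\}^{p/(p+2)}$ gives*
$$\mathbb E\,\mathrm{Regret}_N\le C_p\delta^2\Big[\frac{G^2}{\alpha}(1+\log N)^2+\sum_{i=1}^N\min\{1,\nu_i\}^{p/(p+2)}\Big].$$

Here $C_p$ denotes a constant depending only on $p$, which may change between occurrences. The proof is in Section 7.2.

Let $V_N$ be the minimax expected regret on $\mathcal I_d$ over $(p,f)$-convergent supervisors.

**Corollary 1.** *Let $N\ge3$.*

*(a) Suppose $f_i=i^{-a}$ with $0<a<(p+2)/(2p)$, and $600p\log N\le d\le N^{2a}$. Then, with constants depending only on $p$ and $a$,*
$$N\Big(\frac{df_N^2}{\log N}\Big)^{\frac p{p+2}}\lesssim V_N\lesssim N\,(df_N^2)^{\frac p{p+2}}.$$

*(b) If $p=2$ and $f_N\le1$, then $V_N\ge Nf_N^{1+1/d}/256$ for every $d\ge2$.*

*(c) Suppose $f_i=i^{-1/2}$, $1\le C_0\le N/(256\log N)$ and $2+2048pC_0\log^2N\le d\le N$. A learner on $\mathcal I_d$ with expected regret at most $C_0\log N$ against every fixed supervisor has expected regret at least $N/16$ against some $(p,f)$-convergent supervisor.*

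The proof is in Section 7.3. In the regime of part (c), logarithmic regret for fixed supervisors is incompatible with sublinear regret for converging ones.

The hard supervisor in Theorem 1 depends on $N$. Our last theorem uses a single supervisor for all horizons.

**Theorem 3.** *Let $d\ge2$. Consider any learner on $\mathcal I_d$ that is not given the horizon and sees labels only on its minibatches. There is a supervisor with deterministic limit $\psi_\star$ such that:*

1. *$\psi_i(s)\to\psi_\star(s)$ for every state and every outcome;*
2. *for each $p$, the supervisor is $(p,f)$-convergent for some $f_i\to0$;*
3. *$\limsup_N\mathbb E\,\mathrm{Regret}_N/N>0$.*

The proof is in Section 7.4. By Theorem 2, each known vanishing rate admits a learner with sublinear regret. By Theorem 3, no learner works for all rates. Theorem 2 of Balakrishna et al. (2019a) therefore has no counterpart under (1), whichever algorithm replaces OGD.

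## 4. Noisy Gradient Descent with Restarts

The learner adds enough noise that its run is statistically close to a run supervised by $\psi_\star$. In that second run the states are independent of the supervisor's errors, so (1) applies to them. Restarts keep an early error from affecting later epochs. We write $\Pi_{\mathcal K}$ for Euclidean projection onto $\mathcal K$.

**Algorithm 1**

**Require:** a point $\theta^0\in\mathcal K$ and noise levels $\varepsilon_1,\varepsilon_2,\varepsilon_4,\dots$

For each epoch $n=1,2,4,\dots$, reset $\theta_n=\theta^0$. Then, for $t=1,\dots,n$ and $i=n+t-1$:

1. Run $\pi_{\theta_i}$ and obtain the labels of $\psi_i$ on $X_i$.
2. Draw a fresh $\zeta_i\sim\mathcal N(0,I_d)$ and set $\sigma_t^2=\varepsilon_n\alpha\delta^2\sqrt{nt}/d$.
3. Set $\theta_{i+1}=\Pi_{\mathcal K}\big(\theta_i-\frac4{\alpha t}(\nabla l_i(\theta_i,\psi_i)+\sigma_t\zeta_i)\big)$.

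## 5. A One-Parameter Example

Without noise, the standard updates can fail however fast the supervisor converges. Take $\mathcal S=\mathcal A=\mathcal K=[0,1]$, with constant policies and the dynamics of $\mathcal I_d$. Here DAgger and OGD with step size $1/(\alpha i)$ coincide: both play the average of the labels received so far.

**Proposition 1.** *For every $p$ and $f$, there is a $(p,f)$-convergent supervisor with continuous $\psi_i$ and $\psi_\star\equiv0$ against which this learner has $\mathrm{Regret}_N\ge N-2\log N-6$, for all $N\ge3$ and every outcome.*

The first label contains a small random error. That error determines the learner's whole subsequent path, and the later supervisors are wrong only near that path. The proof is in Section 7.5.

## 6. Conclusion

When accuracy is guaranteed only in mean square at each fixed state, the regret for a known polynomial rate is of order $\sqrt d\sum_i f_i$, up to a factor $\sqrt{\log N}$, in the range of Corollary 1(a). Without knowledge of the rate, sublinear regret cannot be guaranteed even with two parameters.

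Two gaps remain. One is the logarithmic factor. The other concerns fixed $d$ and $p=2$, where our upper and lower bounds per round are of orders $f_N$ and $f_N^{1+1/d}$. The supervisors in Theorems 1 and 3 are discontinuous and lie outside the learner's class. The original assumptions permit this, but more structured supervisors may allow better rates. Finally, Theorem 2 does not cover supervisors trained on the learner's rollouts.

## 7. Appendix

### 7.1. Proof of Theorem 1

Put $\rho=\sqrt\varepsilon\le1/8$ and $\operatorname{sgn}0=1$. Write $B(c,r)$ for the closed ball in $\mathbb R^{d-1}$. For a center $c\in B(0,2)$ and a measurable field $b:\mathbb R^{d-1}\to\{-1,0,1\}$, define
$$\psi_{c,b}(y,v)=(c,\chi_b(y,v)),\qquad \chi_b(y,v)=-\operatorname{sgn}(v)\,\mathbf 1\{b(y)=\operatorname{sgn}v\}.$$
At any state, $\chi_b\in\{0,-\operatorname{sgn}v\}$. Hence $v\chi_b\le0$ and $|\chi_b-\chi_{b'}|\le1$. Checking the two signs of $v$ also gives
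$$b(y)=-1,\ \ b'(y)=1\quad\Longrightarrow\quad\chi_b(y,v)-\chi_{b'}(y,v)=1.\tag{2}$$
Let $\bar\chi_b=\frac1N\sum_{i\le N}\chi_b(\theta_i)$.

**Lemma 1.** *If $\psi_N=\psi_{c,b}$, then*
$$\mathrm{Regret}_N\ge\sum_{i=1}^N\|\theta_i-(c,0)\|^2+N\bar\chi_b^2\ge0.$$

*Proof.* Write $\theta_i=(y_i,v_i)$ and $\chi_i=\chi_b(\theta_i)$. Since $v_i\chi_i\le0$, the learner's loss in round $i$ is at least $\|y_i-c\|^2+v_i^2+\chi_i^2$. The comparator $(c,\bar\chi_b)\in\mathcal K$ has total loss $\sum_i\chi_i^2-N\bar\chi_b^2$. Subtracting gives the claim. ∎

Call a random triple
$$\varphi=\psi_{u,b},\qquad\psi^+=\psi_{c^+,b^+},\qquad\psi^-=\psi_{c^-,b^-}$$
*$\Delta$-ambiguous* if it has two properties:

- **(A)** $b^+=1$ and $b^-=-1$ throughout $B(u,\rho)$.
- **(B)** For each sign, every value of $(c^\pm,b^\pm)$ and every state $s$,
$$\mathbb E\big[\|\varphi(s)-\psi^\pm(s)\|^p\ \big|\ c^\pm,b^\pm\big]\le\Delta^p.$$

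So $\varphi$ is an accurate random approximation to each of two limits, although those limits disagree wherever a successful imitator of $\varphi$ must play.

**Lemma 2.** *If a $\Delta$-ambiguous triple exists, then the conclusion of Theorem 1 holds with that $\Delta$.*

*Proof.* Draw the triple and run the learner with $\psi_1=\dots=\psi_{N-1}=\varphi$. The choices $\theta_1,\dots,\theta_N$ do not depend on $\psi_N$. Let $w$ be the fraction of them within distance $\rho$ of $(u,0)$.

First take $\psi_N=\varphi$. For each value of $\varphi$ this is a fixed supervisor. Lemma 1 and the hypothesis on the learner give $N\rho^2\,\mathbb E(1-w)\le\varepsilon N/4$, so $\mathbb Ew\ge3/4$.

By (A) and (2), $\chi_{b^-}(\theta_i)-\chi_{b^+}(\theta_i)=1$ in the rounds counted by $w$. In all other rounds the difference is at least $-1$. Therefore
$$\mathbb E(\bar\chi_{b^-}-\bar\chi_{b^+})\ge2\,\mathbb Ew-1\ge\tfrac12.$$
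For one of the two signs, it follows that $\mathbb E\bar\chi_{b^\pm}^2\ge1/16$. Fix that sign, and fix a value of $(c^\pm,b^\pm)$ for which the conditional expectation of $\bar\chi_{b^\pm}^2$ is at least $1/16$. Let $\psi_\star$ be the corresponding deterministic map.

Set $q=\min\{1,(f_N/\Delta)^p\}$ and define a supervisor as follows.

- With probability $q$, draw $\varphi$ from its conditional law and use it in every round $i<N$.
- Otherwise use $\psi_\star$ in those rounds.
- In both cases use $\psi_\star$ in every round $i\ge N$.

By (B), the $p$-th moment of the error at any state in a round $i<N$ is at most $q\Delta^p\le f_N^p\le f_i^p$. So (1) holds. By Lemma 1 the regret is always nonnegative, and its expectation in the first case is at least $N/16$. Hence $\mathbb E\,\mathrm{Regret}_N\ge qN/16$. ∎

It remains to construct the two triples.

**Lemma 3 (packing).** *A $\Delta_1$-ambiguous triple exists.*

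*Proof.* Let $x=(2\rho)^{(d-1)/(d-1+p)}\le1$. Take a maximal subset of $B(0,x)$ whose pairwise distances exceed $2\rho$. The balls of radius $2\rho$ around its points cover $B(0,x)$, so it has at least $(x/2\rho)^{d-1}=x^{-p}$ points. Discard at most one point to leave an odd number $2k+1$. Then $k+1\ge x^{-p}/2$, and the balls of radius $\rho$ around the remaining points are disjoint.

Assign to these balls a uniformly random arrangement of $k$ values $+1$, $k$ values $-1$ and one value $0$. Let $b$ take the assigned value on each ball and vanish elsewhere. Let $u$ be the center of the ball assigned $0$. Obtain $b^\pm$ from $b$ by assigning $\pm1$ to that ball, and put $c^\pm=0$. Then (A) holds.

Given $b^\pm$, the ball $B(u,\rho)$ is uniform among the $k+1$ balls carrying the value $\pm1$. At a fixed state $(y,v)$, the first components of $\varphi$ and $\psi^\pm$ differ by $\|u\|\le x$. Their last coordinates differ by at most $1$, and only if $y\in B(u,\rho)$. This event has conditional probability at most $1/(k+1)\le2x^p$. By Minkowski's inequality, the conditional $L^p$ error is at most $x+2^{1/p}x\le3x=\Delta_1$. ∎

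**Lemma 4 (splicing).** *If $d-2\ge64p\log(d/\varepsilon)$, a $\Delta_2$-ambiguous triple exists.*

*Proof.* Let $x=\Delta_2/2$. The condition on $d$ gives $x\le\rho$. Draw a uniformly random orthonormal pair $(u,\xi)$ in $\mathbb R^{d-1}$, and put
$$c^\pm=u\pm x\xi,\qquad b^\pm=\pm\mathbf 1_{B(c^\pm,2\rho)},\qquad 
b(y)=\begin{cases}b^+(y)&\text{if }\langle y,\xi\rangle\ge0,\\ b^-(y)&\text{otherwise.}\end{cases}$$
Since $x\le\rho$, both balls contain $B(u,\rho)$, so (A) holds.

We verify (B) for the plus sign. Replacing $\xi$ by $-\xi$ gives the argument for the minus sign. Condition on $c^+=c$, which also determines $b^+$. We have $\|c\|^2=1+x^2$ and $\langle c,\xi\rangle=x$. By rotation invariance,
$$\xi=\frac{x\,c}{\|c\|^2}+\frac{\eta}{\|c\|},$$
where $\eta$ is uniform on the unit sphere of the $(d-2)$-dimensional space $c^\perp$.

Fix a state $(y,v)$ and put $z=y-c$. If $b(y)\ne b^+(y)$, then $\langle y,\xi\rangle\le0$ and $y$ lies in one of the two balls. The latter forces $\|z\|\le2\rho+2x\le4\rho\le1/2$. Consequently
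$$0\ge\langle y,\xi\rangle=x+\frac{x\langle z,c\rangle}{\|c\|^2}+\frac{\langle z,\eta\rangle}{\|c\|}\ge\frac x2+\frac{\langle z,\eta\rangle}{\|c\|},$$
so $\langle z,\eta\rangle\le-x/2$.

A uniform unit vector $\eta$ in $\mathbb R^m$ satisfies $\Pr(\eta_1\ge t)\le e^{-mt^2/2}$ for $0\le t<1$ (Ball, 1997, Lemma 2.2). The vector $z$ is fixed under our conditioning. Taking $t=x/(8\rho)$ gives
$$\Pr\big(b(y)\ne b^+(y)\mid c^+=c\big)\le\exp\Big(-\frac{(d-2)x^2}{128\rho^2}\Big)=(\varepsilon/d)^{p/2}\le x^p.$$
The first components of $\varphi$ and $\psi^+$ differ by exactly $x$. The conditional $L^p$ error is therefore at most $2x=\Delta_2$. ∎

Lemmas 2–4 prove Theorem 1.

### 7.2. Proof of Theorem 2

Fix an epoch $n\le N$ and write $\varepsilon=\varepsilon_n$. Index its rounds up to time $N$ by $t=1,\dots,n'$, where $n'\le n$. Within this proof, $\theta_t$, $X_t$, $l_t$ and $\zeta_t$ use this local index, while supervisors keep their global index. Let
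$$Y=\Big(\max_{\theta\in\mathcal K}\sum_{t\le n'}\big[l_t(\theta_t,\psi_N)-l_t(\theta,\psi_N)\big]\Big)_+\in[0,\delta^2n].$$
The total regret is at most the sum of these variables over the epochs.

Write $g_t(\psi)=\nabla l_t(\theta_t,\psi)$. This is the minibatch average of $2\nabla_\theta\pi_{\theta_t}(s)^\top(\pi_{\theta_t}(s)-\psi(s))$, so
$$\|g_t(\psi)\|\le2G\delta,\qquad\|g_t(\psi)-g_t(\psi')\|\le2G\|\psi-\psi'\|_{X_t}.$$

Let $h_t$ be the noisy gradient used in the update. We compare two joint laws of the supervisor and the transcript $(X_t,h_t)_{t\le n'}$.

- Under $P$, the actual law, $h_t=g_t(\psi_{n+t-1})+\sigma_t\zeta_t$.
- Under $Q$, the supervisor has the same law, but $h_t=g_t(\psi_\star)+\sigma_t\zeta_t$.

Under $Q$, the transcript is independent of the supervisor. Jensen's inequality, Fubini's theorem and (1) give $\mathbb E_Q\|\psi_i-\psi_\star\|_{X_t}^p\le f_i^p$. Hence
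$$\mathbb E_Q\|g_t(\psi_i)-g_t(\psi_\star)\|^p\le(2Gf_n)^p\qquad\text{for all }i\ge n.\tag{3}$$

**Step 1: regret under $Q$.** Fix a comparator $\theta$. Put $a_t=\theta_t-\theta$, $z_t=\sigma_t\zeta_t$ and $e_t=g_t(\psi_N)-g_t(\psi_\star)$, so that $g_t(\psi_N)=h_t+e_t-z_t$. By strong convexity, $l_t(\theta_t,\psi_N)-l_t(\theta,\psi_N)$ is at most
$$\Big[\langle h_t,a_t\rangle-\frac\alpha8\|a_t\|^2\Big]+\Big[\langle e_t,a_t\rangle-\frac\alpha8\|a_t\|^2\Big]+\Big[-\langle z_t,a_t\rangle-\frac\alpha4\|a_t\|^2\Big].\tag{4}$$
We bound the sum of each bracket uniformly in $\theta$.

Projection is nonexpansive, so
$$\langle h_t,a_t\rangle\le\frac{\alpha t}8\big(\|a_t\|^2-\|a_{t+1}\|^2\big)+\frac{2\|h_t\|^2}{\alpha t},$$
where $a_{n'+1}$ is taken before any reset. After telescoping, the first brackets sum to at most $\sum_t2\|h_t\|^2/(\alpha t)$.

Completing the square bounds the second bracket by $2\|e_t\|^2/\alpha$. This is the curvature argument of van der Hoeven et al. (2022). Without noise or restarts, and with $e_t=g_t(\psi_N)-g_t(\psi_t)$, these two bounds give regret $O(\log N+\sum_i f_i^2)$ under the original almost-sure hypothesis, as used in Section 1.

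For the third bracket, put $x_t=\theta_t+2z_t/\alpha$. The bracket equals $\|z_t\|^2/\alpha-\frac\alpha4\|x_t-\theta\|^2$. Let $\bar x_t$ be the mean of $x_1,\dots,x_t$, with $\bar x_0=0$. The running-variance identity gives
$$\min_{\theta\in\mathbb R^d}\sum_t\|x_t-\theta\|^2=\sum_t\Big(1-\frac1t\Big)\|x_t-\bar x_{t-1}\|^2.$$
With $r_t=\theta_t-\bar x_{t-1}$, the third brackets therefore sum to at most
$$\sum_t\frac{\|z_t\|^2}{\alpha t}+M,\qquad M=-\sum_t\Big(1-\frac1t\Big)\Big(\langle r_t,z_t\rangle+\frac\alpha4\|r_t\|^2\Big).$$
The vector $r_t$ is determined before $z_t$ is drawn, and $\sigma_t\le\sigma_n$. For $\lambda=\alpha/(2\sigma_n^2)$, the Gaussian moment generating function shows that each successive factor of $e^{\lambda M}$ has conditional mean at most $1$. Since $\lambda M_+\le e^{\lambda M}$, we get $\mathbb E_QM_+\le2\sigma_n^2/\alpha\le2\varepsilon\delta^2n$.

Finally,
$$\mathbb E_Q\|h_t\|^2\le4G^2\delta^2+d\sigma_t^2,\qquad\mathbb E_Q\|e_t\|^2\le4G^2f_n^2,\qquad\sum_t\frac{d\sigma_t^2}{\alpha t}\le2\varepsilon\delta^2n.$$
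Adding the three bounds yields
$$\mathbb E_QY\le8\delta^2\Big[\frac{G^2}\alpha(1+\log n)+n\varepsilon+n\nu_n\Big].\tag{5}$$

**Step 2: change of measure.** Let $\mu_t=(g_t(\psi_{n+t-1})-g_t(\psi_\star))/\sigma_t$. Given the supervisor and the past, $X_t$ has the same law under $P$ and $Q$. Given $X_t$ as well, the two Gaussian laws of $h_t$ differ by a shift of $\sigma_t\mu_t$. Thus, with $\zeta_t=(h_t-g_t(\psi_\star))/\sigma_t$,
$$\frac{dP}{dQ}=\exp\Big(\sum_t\langle\mu_t,\zeta_t\rangle-\frac12\sum_t\|\mu_t\|^2\Big).$$

Under $Q$, realize $\zeta_t$ as the increment over $[t-1,t]$ of a standard Brownian motion $Z$ in $\mathbb R^d$. Include the supervisor and the independent seeds for the rollouts in the initial $\sigma$-field. Then $\mu_t$ is bounded and known at time $t-1$. For $0\le\tau\le n'$, define the continuous martingales
$$W_\tau=\int_0^\tau\langle\mu_{\lceil r\rceil},dZ_r\rangle,\qquad L_\tau=\exp\big(W_\tau-\tfrac12\langle W\rangle_\tau\big).$$
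Then $L_{n'}=dP/dQ$. Let $T$ be the first time that $L_\tau=e$, with $T=\infty$ if there is none. If $T>n'$, then $L_{n'}<e$. Optional stopping gives $\mathbb E_Q[L_{n'}\mathbf 1\{T\le n'\}]=e\,Q(T\le n')$. Hence
$$\mathbb E_PY\le e\,\mathbb E_QY+e\,\delta^2n\,Q(T\le n').\tag{6}$$

On $\{T\le n'\}$ we have $\sup_\tau W_\tau\ge1$. The Burkholder–Davis–Gundy inequality states that a continuous martingale started at zero satisfies $\mathbb E\sup_{\tau\le n'}|W_\tau|^p\le C_p\mathbb E\langle W\rangle_{n'}^{p/2}$ (Revuz and Yor, 1999, Theorem IV.4.1). Combining it with Markov's inequality, Minkowski's inequality in $L^{p/2}$ and (3), we obtain
$$Q(T\le n')\le C_p\,\mathbb E_Q\Big(\sum_t\|\mu_t\|^2\Big)^{p/2}\le C_p\Big(\sum_t\frac{4G^2f_n^2}{\sigma_t^2}\Big)^{p/2}\le C_p\Big(\frac{8\nu_n}\varepsilon\Big)^{p/2}.\tag{7}$$
Every moment of the supervisor's error has been taken under $Q$, where (1) applies.

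**Step 3: summing over epochs.** Since $\varepsilon\le1$ and $p\ge2$, we have $\nu_n\le\varepsilon+(\nu_n/\varepsilon)^{p/2}$. Equations (5)–(7) and the bound $Y\le\delta^2n$ give
$$\mathbb E_PY\le C_p\delta^2\Big[\frac{G^2}\alpha(1+\log n)+n\varepsilon+n\min\{1,(\nu_n/\varepsilon)^{p/2}\}\Big].$$
Summing over $n=2^k\le N$ proves the first claim.

For $\varepsilon_i=\min\{1,\nu_i\}^{p/(p+2)}$, the last two terms are equal. This sequence is nonincreasing, so $n\varepsilon_n\le2\sum_{n/2<i\le n}\varepsilon_i$. The second claim follows. ∎

### 7.3. Proof of Corollary 1

Fixed supervisors are $(p,f)$-convergent. Theorem 1 therefore gives, for every admissible $\varepsilon$ and $\Delta$,
$$V_N\ge N\min\Big\{\frac\varepsilon4,\ \frac1{16}\Big(\frac{f_N}\Delta\Big)^p\Big\}.\tag{8}$$

**(a)** Take $\varepsilon=\frac1{64}(df_N^2/\log N)^{p/(p+2)}$. Since $a<1$, we have $N^{-2}/64\le\varepsilon\le1/64$ and $\log(d/\varepsilon)\le8\log N$. Thus $\Delta_2$ is admissible, and
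$$(f_N/\Delta_2)^p\gtrsim\Big(\frac{df_N^2}{\varepsilon\log N}\Big)^{p/2}\gtrsim\varepsilon.$$
The lower bound follows from (8). For the upper bound, apply Theorem 2. Because $2ap/(p+2)<1$, both its sum and its logarithmic term are $O(N(df_N^2)^{p/(p+2)})$.

**(b)** Take $\varepsilon=f_N^{1+1/d}/64$. Then $\Delta_1^2\le9f_N^{1-1/d}$, so $(f_N/\Delta_1)^2\ge f_N^{1+1/d}/9$. Apply (8).

**(c)** Take $\varepsilon=4C_0\log N/N\in[1/N,1/64]$. Then $\log(d/\varepsilon)\le2\log N$, so $\Delta_2$ is admissible and $\Delta_2^2\le1/N=f_N^2$. Apply Theorem 1. ∎

### 7.4. Proof of Theorem 3

Suppose, for a contradiction, that $\limsup_N\mathbb E\,\mathrm{Regret}_N/N\le0$ for every supervisor with properties 1 and 2. This includes every deterministic supervisor that is eventually constant.

**A random limit.** For each $k\ge1$, choose $2k+1$ disjoint closed balls of a common radius $\rho_k>0$ inside the annulus $\{y:2^{-k-1}<\|y\|<2^{-k}\}$. Independently for each $k$:

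- choose one *special* ball uniformly at random, and call its center $u_k$;
- assign $k$ values $+1$ and $k$ values $-1$ uniformly at random to the other balls;
- assign an independent uniform sign $\beta_k$ to the special ball.

Let $b_\star$ be the resulting field, equal to zero off the balls, and put $\psi_\star=\psi_{0,b_\star}$. Let $b_k$ be $b_\star$ with its value on the $k$-th special ball replaced by zero, and put $\varphi_k=\psi_{u_k,b_k}$. Given $b_\star$, the special balls are independent, and the $k$-th is uniform among the $k+1$ balls of its annulus that carry the majority sign.

**The schedule.** Starting from $k_0=N_0=0$, we choose increasing deterministic sequences $(k_j)$ and $(N_j)$. The supervisor uses $\varphi_{k_j}$ in rounds $N_{j-1}<i<N_j$, and $\psi_\star$ in round $N_j$.

Given the earlier stages, take $k=k_j>k_{j-1}$ with $k+1\ge4N_{j-1}$. Consider continuing with $\varphi_k$ forever after round $N_{j-1}$. Every realization of that supervisor is eventually constant. By our assumption and Lemma 1, for each realization the expected fraction of policies within $\rho_k$ of $(u_k,0)$ tends to $1$. By bounded convergence, we can choose $N_j>N_{j-1}$ so that this fraction $w$, taken over the first $N_j$ rounds, satisfies $\mathbb Ew\ge3/4$. Setting $\psi_{N_j}=\psi_\star$ does not change these $N_j$ policies.

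**Regret at time $N_j$.** Let $E$ be the event that $y_i$ lies in the $k$-th special ball for some $i\le N_{j-1}$. Given $b_\star$, those rounds are independent of which ball is special. Hence $\Pr(E)\le N_{j-1}/(k+1)\le1/4$.

Flip $\beta_k$ while keeping all other randomness fixed. This preserves the underlying distribution and leaves $\varphi_k$ unchanged. It changes the earlier supervisors only at states whose first component lies in the special ball. It therefore preserves $E$, and outside $E$ it preserves $\theta_1,\dots,\theta_{N_j}$. By (2), outside $E$ the flip changes $\bar\chi_{b_\star}$, computed at horizon $N_j$, by at least $w$. Thus
$$\mathbb E|\bar\chi_{b_\star}|\ge\tfrac12\mathbb E[w\mathbf 1_{E^c}]\ge\tfrac14.$$
Lemma 1 now gives $\mathbb E\,\mathrm{Regret}_{N_j}\ge N_j/16$.

**Fixing the limit.** We have $0\le\mathrm{Regret}_{N_j}/N_j\le\delta^2$. By the reverse Fatou lemma, some value of $b_\star$ satisfies
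$$\limsup_j\ \mathbb E[\mathrm{Regret}_{N_j}\mid b_\star]/N_j\ge1/16.$$
Condition on that value, so that $\psi_\star$ is deterministic. At every state, the $L^p$ error of $\varphi_k$ is at most $2^{-k}+(k+1)^{-1/p}$, which gives property 2. Each $y$ lies in at most one annulus and $u_k\to0$, which gives property 1. This contradicts our assumption. ∎

### 7.5. Proof of Proposition 1

Let $U$ be uniform on $[0,c]$, where $c=\min\{f_1,1/2\}$, and set $\psi_1\equiv U$. For $i\ge2$, define
$$a_i=1-\frac{1-U}{i-1},\qquad w_i=\min\Big\{\frac{cf_i^p}{2i},\frac1{2i^2}\Big\},\qquad\psi_i(s)=\Big(1-\frac{|s-a_i|}{w_i}\Big)_+.$$
The density of $a_i$ is at most $i/c$. For each fixed $s$, it follows that $\mathbb E\,\psi_i(s)^p\le2w_ii/c\le f_i^p$. So (1) holds with $\psi_\star\equiv0$.

The learner plays $\theta_2=U=a_2$. Whenever $\theta_i=a_i$, it receives the label $1$, and its running average becomes $a_{i+1}$. Hence $\theta_i=a_i$ for all $i\ge2$.

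For $2\le i<N$ we have $a_N-a_i\ge1/(2N^2)\ge w_N$, so $\psi_N(\theta_i)=0$. The comparator $0$ therefore has total loss at most $2$, and
$$\mathrm{Regret}_N\ge\sum_{i=2}^{N-1}\Big(1-\frac1{i-1}\Big)^2-2\ge N-2\log N-6.\qquad∎$$
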